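# The Exact Privacy-Preserving Cramér–Rao Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best possible Cramér–Rao lower bound (CRLB) for a linear measurement system whose data are released through a mechanism with bounded Fisher information. The bound of Ke, Wang and Zhang is exact for Gaussian noise. The bound obtained here is exact for every noise with finite Fisher information, every privacy matrix and every sample size. It is given by an optimization over correlation kernels, is approached by randomized quantizers, and can be computed by semidefinite programs with an explicit error estimate. It can exceed both the earlier bound and the bound supplied by Hellinger–Kantorovich information by an arbitrarily large factor. For repeated measurements, the optimal asymptotic constants of local and of joint mechanisms are identified, and are attained by exactly unbiased estimators.

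*Key words:* system identification, privacy preservation, Cramér–Rao lower bound, non-Gaussian noise, semidefinite programming.

## 1 Introduction

### 1.1 Background and Motivations

Meter readings and medical records often have to be randomized before a model is fitted to them. The Fisher information that the released output carries about the data is a natural measure of leakage, because it limits the accuracy of unbiased reconstruction (Farokhi & Sandberg, 2019; Hannun et al., 2021). A designer who accepts such a constraint needs to know how accurately the model can still be identified.

Consider measurements $y=H\theta+w$ and an output $z$ satisfying $\mathcal I_z(y)\le S$. Ke, Wang and Zhang (2025, Theorem 2) proved that the mean squared error (MSE) matrix of an unbiased estimator is at least

$$
\Sigma_{\rm PPCR}=\Big(H^\top S^{1/2}\big(S^{1/2}J_w^{-1}S^{1/2}+I\big)^{-1}S^{1/2}H\Big)^{-1},\tag{1}
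$$

where $J_w$ is the Fisher information matrix of the noise. They attain (1) for Gaussian noise. For other noises they match only a convergence rate, so the true limit and the mechanisms that reach it remained unknown. This paper finds both.

### 1.2 Related Literature

Lower bounds under differential privacy usually give rates (Barnes et al., 2020; Cai et al., 2021). Exact constants are known under local differential privacy, where the optimal channel solves a linear program (Kairouz et al., 2016; Amorino & Gloter, 2025) and two-stage estimators are efficient (Steinberger, 2024). That theory rests on bounded likelihood ratios, which a Fisher information constraint does not impose.

The closest recent work is that of Jaffe et al. (2026). They bound a weighted sum of the variance and the mean squared gradient of an estimator through Hellinger–Kantorovich (HK) information, and attain the bound asymptotically by Z-estimators. They do not study the constraint $\mathcal I_z(y)\le S$. Their inequality, combined with the classical CRLB in the variable $y$, nevertheless gives a privacy bound $\Sigma_{\rm HK}\ge\Sigma_{\rm PPCR}$. To our knowledge this is the strongest bound that follows directly from the literature, and we use it as the benchmark.

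Our method borrows from quantum estimation. For a fixed kernel, formula (9) below and the associated optimal measurement go back to Personick (1971) and Braunstein and Caves (1994); Yu (2013) gives them in nearly the form used here. Lemma 2 is a version of the minimization over purifications of Fujiwara and Imai (2008) and Escher et al. (2011). The new step is to show that the Fisher privacy constraint is exactly a linear constraint on this kernel. The optimization over classical mechanisms can then be solved with no loss.

### 1.3 Main Contributions

i) The exact privacy-preserving CRLB is determined in finite samples, in primal and dual form (Theorem 1). No Cramér–Rao bound valid for all private mechanisms can exceed it.

ii) The exact bound is compared with $\Sigma_{\rm PPCR}$ and $\Sigma_{\rm HK}$ (Theorem 2). It strictly improves (1) for every scalar non-Gaussian noise, and its ratio to either bound can be arbitrarily large. For log-concave noise, the Gaussian mechanism is optimal within a factor of two in every dimension.

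iii) The exact bound and a nearly optimal quantizer are obtained from finite semidefinite programs, with an explicit error estimate (Theorem 3).

iv) For repeated measurements, the exact bound is the optimal asymptotic constant of local mechanisms, and $\Sigma_{\rm HK}$ is that of joint mechanisms (Theorem 4). The attaining estimators are unbiased for every $\theta$, and privacy holds at every data value.

Section 2 states the problem, Section 3 contains the results, Section 4 works out two examples, and Section 5 concludes. The remaining proofs are in the Appendix.

*Notation.* Matrices are compared in the positive semi-definite order, and $|\cdot|$ is the Euclidean norm. For a density $f$, $L^2(f)$ is the real Hilbert space with weight $f$. Hilbert space norms and operator norms are written $\|\cdot\|$.

## 2 Problem Formulation

### 2.1 System Model and Privacy Mechanisms

Let

$$
y=H\theta+w,\qquad y\in\mathbb R^m,\quad\theta\in\mathbb R^n,\tag{2}
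$$

where $w$ has a density $f_w$ that does not depend on $\theta$. A mechanism draws $z$ from a jointly measurable density $p(z|y)$ with respect to a $\sigma$-finite measure $\nu$. Fix a privacy matrix $S\ge0$.

**Definition 1.** A mechanism is *$S$-private* if each $p(z|\cdot)$ is continuous and weakly differentiable, and

$$
\mathcal I_z(y)=\int_{\{p>0\}}\frac{\nabla_yp\,(\nabla_yp)^\top}{p}\,d\nu\le S\tag{3}
$$

for almost every $y$. A *smooth quantizer* is an $S$-private mechanism with finitely many outputs, whose probabilities are positive and have bounded derivatives of all orders.

**Remark 1.** Weak differentiability is our reading of the piecewise differentiability required by Ke et al. (2025). The reading does not affect the value of the bound, because smooth quantizers approach it and satisfy (3) at every $y$.

**Assumption 1.** The function $\sqrt{f_w}$ has a square-integrable weak gradient, so that $J_w$ is finite. The matrix $H^\top SH$ is invertible.

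The second condition is the identifiability criterion of Ke et al. (2025, Theorem 1).

### 2.2 Fisher Information Matrix Based Framework

**Lemma 1.** Every $S$-private mechanism satisfies, for all $y,y'$,

$$
\int\Big(\sqrt{p(z|y)}-\sqrt{p(z|y')}\Big)^2d\nu\le\tfrac14(y-y')^\top S(y-y').\tag{4}
$$

The proof is in the Appendix.

Write $S=L^\top L$, where $L\in\mathbb R^{q\times m}$ has full row rank, and set

$$
x=Lw,\qquad B=LH.
$$

By (4), the law of $z$ depends on $y$ only through $Ly=B\theta+x$. We fix the point $\theta$ at which the bound is evaluated and write this law as $p(z|x)$. Conversely, a channel whose Fisher information about $x$ is at most $I_q$ defines an $S$-private mechanism.

Let $f$ be the density of $x$, and put

$$
\rho=-\nabla f/f,\qquad\rho_h=h^\top\rho,\qquad J=\mathbb E[\rho\rho^\top]>0.
$$

Data processing for Fisher information (Zamir, 1998) gives $L^\top JL\le J_w$, with equality if $S>0$. Integration by parts gives

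$$
\mathbb E[\rho_h\,g(x)]=\mathbb E[h^\top\nabla g(x)]\quad\text{for bounded Lipschitz }g.\tag{5}
$$

The score of $z$ with respect to $\theta$ is $B^\top\mathbb E[\rho|z]$. Therefore

$$
\mathcal I_z(\theta)=B^\top\mathcal J_zB,\qquad\mathcal J_z=\mathbb E\big[\mathbb E[\rho|z]\,\mathbb E[\rho|z]^\top\big].
$$

For the Gaussian mechanism $z=Ly+d$ with $d\sim\mathcal N(0,I_q)$, we write $\mathcal J_z=J_{\mathcal N}$. This is the Fisher information matrix of $x+d$, so it is positive definite.

**Definition 2.** An estimator $\hat\theta(z)$ with finite variance is *locally unbiased* at $\theta$ if $\mathbb E\hat\theta=\theta$ and $\mathbb E[\hat\theta\rho^\top]B=I_n$.

These are the two identities on which the classical CRLB rests. They hold for every unbiased estimator whose second moment is bounded near $\theta$ (Ibragimov & Has'minskii, 1981, Section I.7). By the Cauchy–Schwarz inequality they imply

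$$
(c^\top a)^2\le\mathbb E\big(c^\top(\hat\theta-\theta)\big)^2\cdot a^\top\mathcal I_z(\theta)\,a\qquad(a,c\in\mathbb R^n).\tag{6}
$$

If $\mathcal I_z(\theta)>0$, the estimator

$$
\hat\theta=\theta+\mathcal I_z(\theta)^{-1}B^\top\mathbb E[\rho|z]\tag{7}
$$

is locally unbiased and has MSE matrix $\mathcal I_z(\theta)^{-1}$.

### 2.3 Problem Statement

Three questions are considered.

i) **Exact bound.** What is the infimum of $\mathbb E(c^\top(\hat\theta-\theta))^2$ over all $S$-private mechanisms and locally unbiased estimators?

ii) **Comparison and computation.** How does this infimum relate to existing bounds, and how can it be evaluated?

iii) **Attainability.** Which accuracy can unbiased algorithms reach from repeated measurements when $\theta$ is unknown?

## 3 Main Results

### 3.1 Exact Privacy-Preserving CRLB

Let $\mathcal K$ be the set of real positive semi-definite kernels on $\mathbb R^q$ such that

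$$
\kappa(x,x)=1,\qquad\kappa(x,x')\ge1-\tfrac18|x-x'|^2.\tag{8}
$$

Equivalently, $\kappa(x,x')=\langle\psi(x),\psi(x')\rangle$ for a $\frac12$-Lipschitz map $\psi$ into the unit sphere of a Hilbert space. The set $\mathcal K$ is convex. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence.

As an integral operator on $L^2(f)$, each $\kappa\in\mathcal K$ is positive and has trace one. Let $(e_i)$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_i\ge0$. The singular value decomposition of $v\mapsto\langle v,\psi(\cdot)\rangle$ gives orthonormal vectors $v_i$, one for each $\lambda_i>0$, such that almost surely under $f$

$$
\psi_i(x):=\langle v_i,\psi(x)\rangle=\sqrt{\lambda_i}\,e_i(x),\qquad\psi(x)=\sum_i\psi_i(x)v_i.
$$

In particular, these $e_i$ are bounded. Define

$$
F(\kappa)=\sum_{\lambda_i,\lambda_j>0}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}\,\rho_{ij}\rho_{ij}^\top,\qquad\rho_{ij}=\mathbb E[\rho\,e_ie_j],\tag{9}
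$$

and

$$
\mathcal P(h)=\sup_{\kappa\in\mathcal K}h^\top F(\kappa)h.\tag{10}
$$

For the dual form, let $\mathcal A$ be the space of antisymmetric kernels $\omega\in L^2(f\otimes f)$. With $x,x',x''$ independent and of density $f$, put

$$
\Phi_h(\kappa,\omega)=\mathbb E\big[\rho_h(x)^2+2\rho_h(x)\omega(x,x')\kappa(x,x')+\omega(x,x')\omega(x,x'')\kappa(x',x'')\big].
$$

If $\Omega$ is the integral operator with kernel $\omega$, then

$$
\Phi_h(\kappa,\omega)=\mathbb E\|\rho_h(x)\psi(x)+(\Omega\psi)(x)\|^2.\tag{11}
$$

**Theorem 1 (Exact Privacy-Preserving CRLB).** Suppose that Assumption 1 holds.

i) For every $h\in\mathbb R^q$,

$$
\sup_{S\text{-private}}h^\top\mathcal J_zh=\mathcal P(h)=\inf_{\omega\in\mathcal A}\max_{\kappa\in\mathcal K}\Phi_h(\kappa,\omega).\tag{12}
$$

ii) For every $c\neq0$,

$$
\inf\,\mathbb E\big(c^\top(\hat\theta-\theta)\big)^2=r_S(c):=\max_{a\ne0}\frac{(c^\top a)^2}{\mathcal P(Ba)},\tag{13}
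$$

where the infimum is over all $S$-private mechanisms and locally unbiased estimators.

Both values are unchanged if only smooth quantizers are allowed.

The proof uses two lemmas and the following theorem of Sion (1958). Let a function on a product of two convex sets be continuous in each argument, concave in the first and convex in the second. If the first set is compact, then its max–inf equals its inf–max.

**Lemma 2.** For every $\kappa\in\mathcal K$, $\ h^\top F(\kappa)h=\inf_{\omega\in\mathcal A}\Phi_h(\kappa,\omega)$.

**Proof.** Put $r_{ij}=\mathbb E[\rho_he_ie_j]$ when $\lambda_i+\lambda_j>0$, and $\omega_{ij}=\langle e_i,\Omega e_j\rangle=-\omega_{ji}$. By (11) and Parseval's identity,

$$
\Phi_h(\kappa,\omega)=\sum_{j:\lambda_j>0}\ \sum_i\lambda_j(r_{ij}+\omega_{ij})^2.
$$

A diagonal term equals $\lambda_ir_{ii}^2$. A pair $i\ne j$ contributes

$$
\lambda_j(r_{ij}+\omega_{ij})^2+\lambda_i(r_{ij}-\omega_{ij})^2\ge\frac{4\lambda_i\lambda_j}{\lambda_i+\lambda_j}r_{ij}^2,
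$$

with equality at $\omega_{ij}=r_{ij}(\lambda_i-\lambda_j)/(\lambda_i+\lambda_j)$. Hence $\Phi_h\ge h^\top F(\kappa)h$.

At $\omega=0$ the series converges, with sum $h^\top Jh$. Choosing $\omega_{ij}$ optimally on finitely many pairs, and zero elsewhere, therefore approaches the lower bound. ∎

**Lemma 3.** Let $\phi=(\phi_0,\dots,\phi_N)$ be a $\frac12$-Lipschitz map from $\mathbb R^q$ into the unit sphere of $\mathbb R^{N+1}$. Then the probabilities $\phi_k(x)^2$ are a uniform limit of those of smooth quantizers.

**Proof.** Discard components that vanish identically, and set

$$
p_\epsilon(k|x)=\mathbb E\,\phi_k(x+\epsilon d)^2,\qquad d\sim\mathcal N(0,I_q).
$$

These functions are positive, have bounded derivatives of all orders, and tend uniformly to $\phi_k^2$ as $\epsilon\to0$. By the Cauchy–Schwarz inequality,

$$
\sum_k\frac{(v^\top\nabla p_\epsilon(k|x))^2}{p_\epsilon(k|x)}\le4\,\mathbb E\sum_k\big(v^\top\nabla\phi_k(x+\epsilon d)\big)^2\le|v|^2.\qquad∎
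$$

**Proof of Theorem 1.** *Step 1: no mechanism exceeds $\mathcal P$.* Given an $S$-private mechanism, let $u_z(x)=\sqrt{p(z|x)}$. By Lemma 1, the kernel $\kappa(x,x')=\int u_z(x)u_z(x')\,d\nu$ belongs to $\mathcal K$.

For almost every $z$, both $u_z$ and $\rho_hu_z$ lie in $L^2(f)$. The density of $z$ is $\|u_z\|^2$, and $\mathbb E[\rho_h|z]=\langle u_z,\rho_hu_z\rangle/\|u_z\|^2$. Antisymmetry gives $\langle u_z,\Omega u_z\rangle=0$ for every $\omega\in\mathcal A$. Thus

$$
h^\top\mathcal J_zh=\int\frac{\langle u_z,(\rho_h+\Omega)u_z\rangle^2}{\|u_z\|^2}\,d\nu\le\int\|(\rho_h+\Omega)u_z\|^2d\nu=\Phi_h(\kappa,\omega).
$$

Lemma 2 yields $h^\top\mathcal J_zh\le\mathcal P(h)$. In particular, $\mathcal P(h)\ge h^\top J_{\mathcal N}h>0$ for $h\ne0$.

*Step 2: every kernel can be realized.* Fix $\kappa\in\mathcal K$ and $N$ of its positive eigenvalues, labelled $1,\dots,N$. Let $F_N$ be the part of (9) with $i,j\le N$, and let $\psi^N=(\psi_1,\dots,\psi_N)^\top$. Form the symmetric matrix

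$$
X_{ij}=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}\,h^\top\rho_{ij},
$$

and write its spectral decomposition as $X=\sum_{k=1}^Nt_k\xi_k\xi_k^\top$. Define

$$
\phi_k=\xi_k^\top\psi^N\quad(1\le k\le N),\qquad\phi_0=\Big\|\psi-\sum_{i\le N}\psi_iv_i\Big\|.
$$

The map $\phi$ has unit norm. It is $\frac12$-Lipschitz, because orthogonal changes of coordinates preserve distances and taking a norm does not increase them.

Release $z=k$ with probability $\phi_k(x)^2$, and put $T=t_z$, where $t_0=0$. Then $\mathbb E[T|x]=(\psi^N)^\top X\psi^N$ and $\mathbb E[T^2|x]=|X\psi^N|^2$. Since $\mathbb E[\psi_i\psi_j]=\lambda_i\delta_{ij}$,

$$
\mathbb E[\rho_hT]=\sum_{i,j\le N}X_{ij}\sqrt{\lambda_i\lambda_j}\,h^\top\rho_{ij}=h^\top F_Nh,
$$

$$
\mathbb ET^2=\sum_{i,j\le N}\frac{\lambda_i+\lambda_j}{2}X_{ij}^2=h^\top F_Nh.
$$

Every channel satisfies $h^\top\mathcal J_zh\ge2\mathbb E[\rho_hT]-\mathbb ET^2$, and the right side is continuous under uniform convergence of the output probabilities. By Lemma 3, the supremum over smooth quantizers is at least $h^\top F_Nh$. Exhausting the positive eigenvalues and maximizing over $\kappa$ proves the first equality in (12).

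*Step 3: duality.* The function $\Phi_h$ is affine in $\kappa$, and continuous in $\kappa$ by dominated convergence. By (11), it is convex and continuous in $\omega$. Lemma 2 and Sion's theorem give the second equality in (12).

*Step 4: the estimation bound.* By (12), $\mathcal P$ is finite and convex, hence continuous, so the maximum in (13) exists. Inequalities (6) and (12) show that the infimum in (13) is at least $r_S(c)$.

For the converse, let $\mathcal F$ be the closure of the set of matrices $\mathcal J_z$ of smooth quantizers. It is compact, since $0\le\mathcal J_z\le J$. It is convex, since one may choose between two quantizers at random and publish the choice. Moreover,

$$
\max_{M\in\mathcal F}h^\top Mh=\mathcal P(h)>0\qquad(h\ne0).
$$

An element $M_0\in\mathcal F$ of maximal rank is positive definite, as otherwise averaging it with a suitable element would raise its rank. Sion's theorem provides $M_*\in\mathcal F$ with

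$$
\inf_{c^\top a=1}a^\top B^\top M_*Ba=\inf_{c^\top a=1}\mathcal P(Ba)=1/r_S(c).
$$

For $0<\eta<1$, the matrix $M=(1-\eta)M_*+\eta M_0\in\mathcal F$ is positive definite, and

$$
c^\top(B^\top MB)^{-1}c=\Big(\min_{c^\top a=1}a^\top B^\top MBa\Big)^{-1}\le\frac{r_S(c)}{1-\eta}.
$$

Approximate $M$ by the matrix of a smooth quantizer, use the estimator (7), and let $\eta\to0$. ∎

**Corollary 1.** A symmetric matrix $R$ is a lower bound on the MSE matrix for all $S$-private mechanisms and locally unbiased estimators if and only if $c^\top Rc\le r_S(c)$ for all $c\ne0$.

**Remark 2.** Each kernel $\kappa$ in (10) produces mechanisms, and each $\omega$ in (12) produces a lower bound on the MSE. The choice $\omega=0$ gives the classical CRLB for the observation $Ly$.

**Remark 3.** As in the classical theory, exactness in finite samples refers to locally unbiased estimators. The nearly optimal quantizer depends on $c$ and $\theta$, although $r_S(c)$ does not depend on $\theta$. Section 3.4 removes the dependence on $\theta$.

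### 3.2 Comparison with Existing Bounds

Define the symmetric matrix $G$ by

$$
h^\top Gh=\sup_g\big\{2\mathbb E[\rho_hg]-\mathbb Eg^2-\mathbb E|\nabla g|^2\big\},\tag{14}
$$

where $g$ ranges over bounded Lipschitz functions of $x$. Let $\mathcal W$ be the closure of the pairs $(g,\nabla g)$ in $L^2(f;\mathbb R^{1+q})$. Then (14) is the squared norm of the projection of $(\rho_h,0)$ onto $\mathcal W$, so it is indeed a quadratic form. Up to normalization, $G$ is the HK information of Jaffe et al. (2026) for the location family of $f$. Put

$$
\Sigma_{\rm HK}=(B^\top GB)^{-1}.
$$

**Theorem 2.** Suppose that Assumption 1 holds.

i) For every $h$,

$$
h^\top J_{\mathcal N}h\le\mathcal P(h)\le h^\top Gh\le h^\top(J^{-1}+I)^{-1}h.\tag{15}
$$

Consequently, $r_S(c)\ge c^\top\Sigma_{\rm HK}c\ge c^\top\Sigma_{\rm PPCR}c$.

ii) Let $S>0$ and let $f_w$ be continuous. Then $G=(J^{-1}+I)^{-1}$ if and only if $w$ is Gaussian. If the components of $w$ are independent and none is Gaussian, then $\Sigma_{\rm HK}>\Sigma_{\rm PPCR}$.

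iii) If $f_w$ is log-concave, then $G\le2J_{\mathcal N}$. Consequently,

$$
r_S(c)\le c^\top(B^\top J_{\mathcal N}B)^{-1}c\le2\,c^\top\Sigma_{\rm HK}c\le2\,r_S(c).
$$

iv) Let $m=n=1$ and $H=S=1$. For every integer $\ell\ge1$, there is a continuous, piecewise smooth noise density satisfying Assumption 1 for which

$$
\Sigma_{\rm PPCR}\le\Sigma_{\rm HK}\le4,\qquad r_S(1)\ge\ell^2/4.
$$

The proof is in the Appendix.

**Remark 4.** For Gaussian noise, the two ends of (15) coincide and Theorem 1 returns (1). Part iv) shows that, for general noise, neither earlier bound is accurate even up to a constant factor. Both use the privacy constraint only through derivatives at points where the noise has mass. Condition (8) also links points on opposite sides of a region of small probability.

### 3.3 Calculation by Semidefinite Programming

Fix $h$, a closed ball $C\subset\mathbb R^q$ with metric projection $\Pi$, and $0<\delta\le1$. Choose a measurable partition $A_1,\dots,A_N$ of $\mathbb R^q$ and points $x_i$ such that $|\Pi x-x_i|\le\delta$ on $A_i$. Choose also real numbers $\beta_i$, and set

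$$
\pi_i=\mathbb P(x\in A_i),\qquad\bar\rho=\sum_i\beta_i\mathbf 1_{A_i},\qquad\bar\beta=\max_i|\beta_i|,\qquad\eta=\|\rho_h-\bar\rho\|.
$$

Let $D_N$ be the infimum of the following program in symmetric $N\times N$ matrices $K_0,K_1,K_2$:

$$
\begin{aligned}
\text{minimize}\quad&\sum_i\pi_i\big(\beta_i^2-2\beta_i(K_1)_{ii}+(K_2)_{ii}\big)\\
\text{subject to}\quad&\begin{bmatrix}K_0&K_1\\K_1&K_2\end{bmatrix}\ge0,\quad(K_0)_{ii}=1,\quad(K_0)_{ij}\ge1-\tfrac18|x_i-x_j|^2.
\end{aligned}\tag{16}
$$

**Theorem 3.** Under Assumption 1,

$$
\big|\mathcal P(h)-(h^\top Jh-D_N)\big|\le\eta\Big(2\sqrt{h^\top Jh}+\eta\Big)+8\bar\beta^2\big(\delta+\mathbb P(x\notin C)\big).
$$

The right side can be made arbitrarily small.

The proof is in the Appendix. It also converts a nearly optimal point of (16) into a nearly optimal quantizer with at most $N+1$ outputs.

**Remark 5.** Once $\mathcal P$ can be evaluated, $1/r_S(c)=\min_{c^\top a=1}\mathcal P(Ba)$ is a convex problem in $n-1$ variables. The grid size grows exponentially with $q$, so (16) is intended for measurements of low dimension.

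### 3.4 Attainability with Unknown Parameter

Consider the multi-measurement system

$$
y_k=H_k\theta+w_k,\qquad k=1,\dots,K,
$$

and put $B_k=LH_k$ and $x_k=Lw_k$.

**Assumption 2.** The noises $w_k$ are independent and identically distributed, with finite variance and finite Fisher information in the sense of Assumption 1. The matrices $H_k$ are bounded, and $\liminf_K\lambda_{\min}\big(K^{-1}\sum_{k\le K}B_k^\top B_k\big)>0$.

A *local* mechanism obtains $z_k$ from $y_k$ through an $S$-private channel, which may depend on $z_1,\dots,z_{k-1}$. A *joint* mechanism is any $(I_K\otimes S)$-private mechanism acting on the stacked data.

**Algorithm 1 (Two-Stage Identification).** Fix a small $\epsilon>0$ and let $K_0=\lceil\epsilon K\rceil$.

*Phase 1.* For $k\le K_0$, release $z_k=Ly_k+d_k$ with independent $d_k\sim\mathcal N(0,I_q)$. Let $\tilde\theta$ be the least-squares estimate obtained by regressing $z_k-\mathbb Ex$ on $B_k$. For $k>K_0$, define the residuals $\zeta_k=Ly_k-B_k\tilde\theta$.

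*Phase 2, local version* ($H_k=H$). By Theorem 1 and (7), choose a smooth quantizer and a statistic $T$ of its output with

$$
\mathbb ET=0,\qquad B^\top\mathbb E[\rho T]=c,\qquad\mathbb ET^2\le r_S(c)+\epsilon.
$$

Apply the quantizer to each $\zeta_k$, and let $\bar T$ be the average of the resulting statistics. Set $\theta^\circ=\tilde\theta+c\bar T/|c|^2$.

*Phase 2, joint version.* Choose $g:\mathbb R^q\to\mathbb R^q$, equal to a constant plus a smooth function of compact support, such that $\mathbb Eg(x)=0$ and both

$$
A=\mathbb E[Dg],\qquad V=\mathbb E[gg^\top+Dg\,Dg^\top]
$$

are within $\epsilon$ of $G$. Here $Dg$ is the Jacobian. With sums over $k>K_0$, release

$$
z\sim\mathcal N\Big(\sum_kB_k^\top g(\zeta_k),\,(1+\epsilon)\Gamma\Big),\qquad\Gamma=\sum_kB_k^\top\big(Dg(\zeta_k)Dg(\zeta_k)^\top+\epsilon I\big)B_k.
$$

Set $\theta^\circ=\tilde\theta+W^{-1}z$, where $W=\sum_kB_k^\top AB_k$.

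*Output.* In both versions the law of $\theta^\circ-\theta$ does not depend on $\theta$. Return $\hat\theta=\theta^\circ-b_K$, where $b_K$ is the mean of this known law.

**Theorem 4.** Suppose that Assumption 2 holds.

i) Let $H_k=H$. Every local mechanism and locally unbiased estimator satisfy

$$
\mathbb E\big(c^\top(\hat\theta-\theta)\big)^2\ge r_S(c)/K.
$$

The local version of Algorithm 1 has risk $r_S(c)/K+o(1/K)$.

ii) Every joint mechanism and locally unbiased estimator have MSE matrix at least

$$
\Sigma_K=\Big(\sum_{k\le K}B_k^\top GB_k\Big)^{-1},
$$

whenever this inverse exists. The joint version of Algorithm 1 has MSE matrix $\Sigma_K+o(1/K)$.

In both attainability statements, $\epsilon=\epsilon_K$ tends to zero sufficiently slowly and $K$ is large. The estimators are unbiased for every $\theta$, their risks do not depend on $\theta$, and the privacy constraint holds at every data value.

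The proof is in the Appendix.

**Remark 6.** The pilot stage follows a standard device, used under local privacy by Steinberger (2024). The joint version combines a one-step form of the Z-estimator of Jaffe et al. (2026) with data-dependent noise, in the spirit of Nissim et al. (2007).

**Remark 7.** Theorems 2 and 4 give the asymptotic cost of privatizing each measurement separately instead of jointly. There is no cost for Gaussian noise, and at most a factor of two for log-concave noise. For general noise the factor is unbounded. Thus the exact information is not additive over independent measurements, unlike the inverse of (1).

## 4 Examples

Let $m=n=H=1$. Suppose that $g$ is bounded, has a bounded Lipschitz derivative, and solves

$$
g-g''+\rho g'=\rho\tag{17}
$$

almost everywhere. Then (5) gives $\mathbb E[\rho k]=\mathbb E[gk+g'k']$ for all bounded Lipschitz $k$. Hence $g$ attains (14), and $G=\mathbb E[\rho g]=\mathbb E[g^2+g'^2]$.

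### 4.1 A Noise for Which One Bit Is Optimal

Let $S=1$ and $0<\alpha<1$, and take

$$
f(x)\propto\begin{cases}(1-\alpha\cos x)^{-2},&|x|\le\pi/2,\\e^{-\alpha(|x|-\pi/2)},&|x|>\pi/2.\end{cases}
$$

Let $\varphi(x)=\sin x$ for $|x|\le\pi/2$, and $\varphi(x)=\operatorname{sgn}x$ otherwise. Then $g=\alpha\varphi$ solves (17), and $g^2+g'^2=\alpha^2$ everywhere. Thus $G=\alpha^2$.

The channel $\mathbb P(z=\pm1|x)=(1\pm\varphi(x))/2$ has Fisher information at most one about $x$, and $\mathbb E[\rho z]=\alpha$. It therefore has $\mathcal J_z\ge\alpha^2$. By (15), this one-bit channel is optimal among all mechanisms, and

$$
r_S(1)=\alpha^{-2}>\Sigma_{\rm PPCR}.
$$

### 4.2 Laplacian Noise

Let $f_w(w)=e^{-|w|/\sigma}/(2\sigma)$ and $S=s>0$. Then $x$ is Laplacian with scale $\beta=\sigma\sqrt s$. Equation (17) is solved by

$$
g(x)=\beta^{-1}\operatorname{sgn}(x)\big(1-e^{-\gamma|x|}\big),\qquad\gamma^2+\gamma/\beta=1,\quad\gamma>0.
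$$

In agreement with the Laplace calculation of Jaffe et al. (2026), this gives

$$
\Sigma_{\rm HK}=\sigma^2+\frac{1+\sqrt{1+4s\sigma^2}}{2s},\qquad\text{whereas}\qquad\Sigma_{\rm PPCR}=\sigma^2+\frac1s.
$$

By Theorem 4 ii), the optimal asymptotic cost of privacy is therefore of order $s^{-1/2}$ for large $s$, rather than $s^{-1}$.

The same finite-sample lower bound applies under the constraint that the trace of the Fisher information about the $K$ measurements is at most $K\varepsilon^2$, since one may take $s=K\varepsilon^2$. The excess over the classical CRLB is then at least $\sigma/(\varepsilon K^{3/2})$. Corollary 2 of Ke et al. (2025) gives $1/(\varepsilon^2K^2)$.

## 5 Conclusion

This paper determined the exact privacy-preserving CRLB for arbitrary noise with finite Fisher information. The privacy constraint reduces without loss to a linear condition on a correlation kernel, which leads to a dual formula, a semidefinite program and nearly optimal quantizers. The optimal asymptotic constants of local and joint mechanisms were also found, and the gap between them can be arbitrarily large. Correlated noise sequences, and the simultaneous estimation of several linear functionals by one local mechanism, are natural next problems.

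## Appendix: Supplementary Proofs

**Proof of Lemma 1.** Put $v=y'-y$ and let $U$ be a ball centred at $y$. Apply the fundamental theorem of calculus along almost every segment to $\sqrt{p(z|\cdot)+\epsilon}$. The gradient of $p$ vanishes almost everywhere on $\{p=0\}$, so the Cauchy–Schwarz inequality and the limit $\epsilon\to0$ give

$$
\int_U\Big(\sqrt{p(z|u+v)}-\sqrt{p(z|u)}\Big)^2du\le\frac14\int_U\int_0^1\Big[\mathbf 1_{p>0}\frac{(v^\top\nabla p)^2}{p}\Big](z|u+tv)\,dt\,du.
$$

Integrate over $z$, use (3), and divide by the volume of $U$. As $U$ shrinks to $y$, continuity and Fatou's lemma give (4). ∎

**Proof of Theorem 2.** *Part i).* The first inequality in (15) follows from Theorem 1.

For the second, take a smooth quantizer and put $T=\mathbb E[\rho_h|z]$ and $g(x)=\mathbb E[T|x]$. The function $g$ is bounded and Lipschitz. The classical CRLB in the variable $x$ gives $|\nabla g|^2\le\operatorname{Var}(T|x)$. Hence

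$$
h^\top\mathcal J_zh=2\mathbb E[\rho_hg]-\mathbb Eg^2-\mathbb E\operatorname{Var}(T|x)\le h^\top Gh,
$$

and Theorem 1 gives $\mathcal P(h)\le h^\top Gh$.

For the third, let $u=(I+J)^{-1}h$ and write

$$
(\rho_h,0)=(\rho_u,Ju)+(\rho_{Ju},-Ju).
$$

By (5), the last pair is orthogonal to $\mathcal W$. Therefore

$$
h^\top Gh\le\|(\rho_u,Ju)\|^2=h^\top(J^{-1}+I)^{-1}h,\tag{18}
$$

with equality exactly when $(\rho_u,Ju)\in\mathcal W$.

Finally, $L^\top JL\le J_w$ implies $LJ_w^{-1}L^\top\le J^{-1}$. Also

$$
\Sigma_{\rm PPCR}^{-1}=H^\top(I+SJ_w^{-1})^{-1}SH=B^\top(LJ_w^{-1}L^\top+I)^{-1}B.
$$

Together with (15), these facts give the comparison of the three bounds.

*Part ii).* Suppose that equality holds in (18). Since $f$ is continuous, convergence in $L^2(f)$ implies local $L^2$ convergence on the open set $\{f>0\}$. Thus $\nabla\rho_u=Ju$ there in the sense of distributions, and $\rho_u$ is affine on each connected component.

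If this holds for every $u$, then $\ln f$ is a quadratic polynomial on each component. Such an $f$ cannot tend to zero at a finite boundary point. The only component is therefore $\mathbb R^q$, and $f$ is Gaussian. Conversely, for Gaussian $f$ the two ends of (15) agree.

If the components of $w$ are independent, then $\rho_u=\sum_i(L^{-1}u)_i\,\rho^{(i)}(w_i)$, where $\rho^{(i)}$ is the score of $w_i$. Equality for some $u\ne0$ makes one $\rho^{(i)}$ affine on each interval where the density of $w_i$ is positive. By the preceding argument, that $w_i$ is Gaussian. Hence, if no component is Gaussian, (18) is strict for all $h\ne0$, and $\Sigma_{\rm HK}>\Sigma_{\rm PPCR}$.

*Part iii).* The density $f$ is log-concave, being a linear image of $f_w$. Let $z=x+d$ with $d\sim\mathcal N(0,I_q)$, and put

$$
m(z)=\mathbb E[h^\top d|z]=\mathbb E[\rho_h|z].
$$

The second equality holds because both sides equal minus the derivative of the log-density of $z$ along $h$.

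The posterior density of $x$ is proportional to $f(x)e^{-|z-x|^2/2}$. For such a density, the inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}(g|z)\le\mathbb E[|\nabla g|^2|z]$ for Lipschitz $g$. This use of the Gaussian posterior is standard; see, for example, Klartag and Putterman (2023). It shows that the bilinear form

$$
\mathcal E(g,k)=\mathbb E[\nabla g^\top\nabla k]-\mathbb E\operatorname{Cov}(g,k|z)
$$

is positive semi-definite.

Let $l(x)=h^\top x$. Since $l=h^\top z-h^\top d$ and $d$ is independent of $x$,

$$
\mathcal E(l,l)=\mathbb Em^2=h^\top J_{\mathcal N}h,\qquad\mathbb E\operatorname{Cov}(g,l|z)=\mathbb E[gm].
$$

By (5) and two applications of the Cauchy–Schwarz inequality,

$$
\mathbb E[\rho_hg]=\mathcal E(g,l)+\mathbb E[gm]\le\sqrt{h^\top J_{\mathcal N}h}\,\big(\|\nabla g\|+\|g\|\big).
$$

Substitution in (14) gives $h^\top Gh\le2h^\top J_{\mathcal N}h$.

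*Part iv).* Put $\delta=1/(4\ell^2)$ and

$$
f(x)=\frac1Z\begin{cases}\min\{1,\operatorname{dist}(x,\mathbb Z)^2/\delta^2\},&|x|\le\ell+\delta,\\e^{-(|x|-\ell-\delta)/\ell},&|x|>\ell+\delta.\end{cases}
$$

This density satisfies Assumption 1, and $Z=4\ell-\frac83\ell\delta+\frac23\delta\in[\frac{10}3\ell,4\ell]$. Direct integration shows that $p_0:=\mathbb P(|x|\le\ell)\ge1/3$. It also shows that the intervals $N_j=(j-\delta,j+\delta)$, $|j|\le\ell$, have total probability at most $\delta$.

To bound $G$ from below, take the function equal to $x-\lfloor x\rfloor-\frac12$ on $[-\ell,\ell]$ and to zero elsewhere. Remove its jumps by linear interpolation over the intervals $[j-\epsilon,j+\epsilon]$, and call the result $g$. These intervals have probability $O(\epsilon^3)$, and $g'=O(1/\epsilon)$ on them. As $\epsilon\to0$,

$$
\mathbb Eg'\to p_0,\qquad\mathbb Eg'^2\to p_0,\qquad\limsup\mathbb Eg^2\le p_0/4.
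$$

Optimizing over multiples of $g$ in (14), and using (5), gives $G\ge4p_0/5>1/4$.

To bound $\mathcal P$ from above, take a smooth quantizer and a statistic $T$ with $\mathbb ET^2=1$. Put $g(x)=\mathbb E[T|x]$ and $\tau(x)^2=\mathbb E[T^2|x]$. Factoring $p(z|x)-p(z|x')$ as a difference of squares and using (4), we obtain

$$
|g(x)-g(x')|\le\tfrac12|x-x'|\big(\tau(x)+\tau(x')\big).
$$

On $N_j$, the density is symmetric about $j$ and $\rho(j+t)=-2/t$. Hence

$$
\Big|\int_{N_j}\rho gf\Big|\le\int_0^\delta\frac2t\,|g(j+t)-g(j-t)|\,f(j+t)\,dt\le2\int_{N_j}\tau f.
$$

Outside these intervals, $|\rho|\le1/\ell$. Since $\mathbb E\tau^2=1$,

$$
|\mathbb E[\rho T]|\le2\sqrt\delta+1/\ell=2/\ell.
$$

The supremum of $(\mathbb E[\rho T])^2$ over such $T$ is $\mathcal J_z$. Theorem 1 now gives $\mathcal P(1)\le4/\ell^2$. ∎

**Proof of Theorem 3.** For $u\in L^2(f)$, let $D(u)$ be the infimum of $\mathbb E(u(x)-T(z))^2$ over statistics $T$ and channels for which $x\mapsto\sqrt{p(\cdot|x)}$ is $\frac12$-Lipschitz. Step 1 in the proof of Theorem 1 uses only this Lipschitz property. Therefore $D(\rho_h)=h^\top Jh-\mathcal P(h)$.

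The triangle inequality gives $|\sqrt{D(\bar\rho)}-\sqrt{D(\rho_h)}|\le\eta$, and so

$$
|D(\bar\rho)-D(\rho_h)|\le\eta\Big(2\sqrt{h^\top Jh}+\eta\Big).
$$

It remains to compare $D(\bar\rho)$ with $D_N$. Clipping $T$ to $[-\bar\beta,\bar\beta]$ cannot increase the loss, which then lies in $[0,4\bar\beta^2]$. We also use that, for unit vectors $\psi,\psi'$, the total variation distance between the laws $\psi^2$ and $\psi'^2$ is at most $\|\psi-\psi'\|$.

Given a channel and a clipped $T$, the matrices

$$
(K_l)_{ij}=\int T^l\sqrt{p(z|x_i)p(z|x_j)}\,d\nu,\qquad l=0,1,2,
$$

are feasible in (16). Their objective value is $\sum_i\pi_i\mathbb E[(\beta_i-T)^2|x=x_i]$. For $x\in A_i\cap C$, the output laws at $x$ and $x_i$ differ by at most $\delta/2$ in total variation. Thus

$$
D_N\le D(\bar\rho)+4\bar\beta^2\big(\delta/2+\mathbb P(x\notin C)\big).
$$

Conversely, write a feasible block matrix as the Gram matrix of vectors $\psi_1,\dots,\psi_N,\chi_1,\dots,\chi_N$. Its objective value is $\sum_i\pi_i|\beta_i\psi_i-\chi_i|^2$. Let $P$ be the orthogonal projection onto $E=\operatorname{span}\{\psi_i\}$. Symmetry of $K_1$ means that $\langle\chi_i,\psi_j\rangle=\langle\psi_i,\chi_j\rangle$. Hence $\sum a_i\psi_i=0$ implies $P\sum a_i\chi_i=0$, and $X\psi_i=P\chi_i$ defines a symmetric operator on $E$. In an orthonormal eigenbasis of $X$, with eigenvalues $t_k$,

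$$
\sum_k(\beta_i-t_k)^2\psi_{ik}^2=|\beta_i\psi_i-X\psi_i|^2\le|\beta_i\psi_i-\chi_i|^2.\tag{19}
$$

The inequality between the two ends persists when the $t_k$ are clipped.

Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. By (16), $x_i\mapsto\psi_i$ thus has a $\frac12$-Lipschitz extension $\tilde\psi:\mathbb R^q\to E$. Put $v(x)=\tilde\psi(\Pi x)$ and $\gamma=1-\delta/2$. On $A_i$ we have $|v-\psi_i|\le\delta/2$, so $|v|\ge\gamma$ everywhere.

The map $v\mapsto\gamma v/|v|$ is then the metric projection onto the ball of radius $\gamma$. It follows that

$$
\phi=\Big(\sqrt{1-\gamma^2},\ \gamma v/|v|\Big)
$$

has unit norm and is $\frac12$-Lipschitz. Release $k$ with probability $\phi_k^2$, and let $T$ be the clipped $t_k$, with $t_0=0$. On $A_i$, the total variation distance from the law $(\psi_{ik}^2)_k$ is at most

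$$
(1-\gamma^2)+\big|v/|v|-\psi_i\big|\le2\delta.
$$

By (19), $D(\bar\rho)\le D_N+8\bar\beta^2\delta$, which proves the error estimate. Lemma 3 turns $\phi$ into a smooth quantizer.

To make the estimate small, first approximate $\rho_h$ in $L^2(f)$ by a continuous function of compact support. Let $\beta_i$ be its value at $x_i$, so that $\bar\beta$ stays bounded. Then take $C$ large and $\delta$ small. ∎

**Proof of Theorem 4.** *Lower bounds.* For a local mechanism, the posterior of $(x_1,\dots,x_K)$ given all outputs is a product. Therefore

$$
\mathbb E[\rho_h(x_k)|z_1,\dots,z_K]=\mathbb E[\rho_h(x_k)|z_1,\dots,z_k].
$$

Given $z_1,\dots,z_{k-1}$, the variable $x_k$ still has density $f$. These terms are thus martingale differences, and Theorem 1 bounds their conditional variances by $\mathcal P(h)$. Hence $a^\top\mathcal I_z(\theta)a\le K\mathcal P(Ba)$, and (6) gives the bound in i).

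For ii), let $g$ be a bounded Lipschitz function of $(x_1,\dots,x_K)$, and put $g_k=\mathbb E[g|x_k]-\mathbb Eg$. Independence and Jensen's inequality give

$$
\mathbb E[\rho(x_k)g]=\mathbb E[\rho(x_k)g_k],\qquad\sum_k\mathbb Eg_k^2\le\mathbb Eg^2,\qquad\sum_k\mathbb E|\nabla g_k|^2\le\mathbb E|\nabla g|^2.
$$

So the matrix (14) of the stacked noise is at most $I_K\otimes G$. Applying Theorems 1 and 2 i) to the stacked system gives the bound $\Sigma_K$.

*The pilot.* Fix $\epsilon$. Below, constants in $O(\cdot)$ and $o(\cdot)$ may depend on $\epsilon$, while $C_0$ does not. Put $\Delta=\theta-\tilde\theta$ and $\mu(t)=\min(t,t^2)$. The vector $\Delta$ is a sum of independent copies of $x+d-\mathbb Ex$ with matrix weights of size $O(1/K)$. We claim that

$$
\mathbb E|\Delta|^2=O(1/K),\qquad\mathbb E\mu(|\Delta|)^2=o(1/K).\tag{20}
$$

The first statement is immediate. For the second, split $x+d-\mathbb Ex$ into a bounded centred part and a centred part with second moment at most $t$. Correspondingly, $\Delta=\Delta'+\Delta''$, with $\mathbb E|\Delta'|^4=O(K^{-2})$ and $\mathbb E|\Delta''|^2=O(t/K)$. Since $\mu$ is 2-Lipschitz, $\mu(|\Delta|)\le|\Delta'|^2+2|\Delta''|$. Letting $K\to\infty$ and then $t\to0$ proves (20).

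For $k>K_0$ we have $\zeta_k=x_k+B_k\Delta$, with $x_k$ independent of $\Delta$. The law of $\theta^\circ-\theta$ is therefore free of $\theta$, and $\hat\theta$ is unbiased. Its MSE matrix is the covariance of $\theta^\circ$.

*Local version.* Every channel used is $S$-private. The function $\mathbb E[T|x]$ has bounded first and second derivatives. By Taylor's formula and (5),

$$
\mathbb E[\bar T|\Delta]=c^\top\Delta+O\big(\mu(|\Delta|)\big),\qquad\operatorname{Var}(\bar T|\Delta)\le\frac{r_S(c)+\epsilon+O(|\Delta|)}{K-K_0}.
$$

Since $c^\top(\theta^\circ-\theta)=\bar T-c^\top\Delta$, (20) gives

$$
\limsup_KK\,\mathbb E\big(c^\top(\hat\theta-\theta)\big)^2\le\frac{r_S(c)+\epsilon}{1-\epsilon}.
$$

*Joint version: choice of $g$.* Let $(\gamma_i,\xi_i)$ be the projection of $(\rho_i,0)$ onto $\mathcal W$, where $\rho_i$ is the $i$th component of $\rho$. Then

$$
G_{ij}=\mathbb E[\gamma_i\rho_j]=\mathbb E[\gamma_i\gamma_j+\xi_i^\top\xi_j].
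$$

Also $\mathbb E\gamma_i=0$, because $(1,0)\in\mathcal W$. Smooth functions of compact support are dense in $\mathcal W$, by mollification and truncation. Approximating each $(\gamma_i,\xi_i)$ by such a function and centring gives the required $g$, since $A=\mathbb E[g\rho^\top]$ by (5).

*Joint version: privacy.* Condition on the pilot outputs, and let $U$ be the block row matrix with blocks $B_k^\top Dg(\zeta_k)$. The Fisher information of $z$ about the residuals, in a direction $v$, equals

$$
\frac{v^\top U^\top\Gamma^{-1}Uv}{1+\epsilon}+\frac12\big\|\Gamma^{-1/2}(\partial_v\Gamma)\Gamma^{-1/2}\big\|_{\rm F}^2.
$$

The first term is at most $|v|^2/(1+\epsilon)$, because $\Gamma\ge UU^\top$. For small $\epsilon$, Assumption 2 gives $\|\Gamma^{-1}\|=O(1/K)$. The derivatives of $g$ are bounded, so $\|\partial_v\Gamma\|_{\rm F}=O(\sqrt K|v|)$. The second term is thus $O(|v|^2/K)$, uniformly in the data, and the sum is at most $|v|^2$ for large $K$.

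The pilot outputs use only the first $K_0$ measurements. Given those outputs, $z$ uses only the remaining ones. The chain rule for Fisher information yields the constraint $I_K\otimes S$ at every data value.

*Joint version: risk.* We have $\theta^\circ-\theta=W^{-1}z-\Delta$. For large $K$,

$$
\|W-\Sigma_K^{-1}\|\le C_0\epsilon K,\qquad\Sigma_K^{-1}\ge(K/C_0)I.
$$

Taylor's formula gives $\mathbb Eg(x+v)=Av+O(\mu(|v|))$. Hence the conditional mean of $\theta^\circ-\theta$ given $\Delta$ is $O(\mu(|\Delta|))$. Its conditional covariance is

$$
W^{-1}\Big(\sum_{k>K_0}B_k^\top V_kB_k\Big)W^{-\top},
$$

where

$$
V_k=\operatorname{Cov}(g(\zeta_k)|\Delta)+(1+\epsilon)\big(\mathbb E[Dg(\zeta_k)Dg(\zeta_k)^\top|\Delta]+\epsilon I\big).
$$

By the choice of $g$, $\|V_k-G\|\le C_0\epsilon+O(|\Delta|)$. Combining this with (20), and enlarging $C_0$, gives

$$
\limsup_KK\,\|\operatorname{Cov}(\hat\theta)-\Sigma_K\|\le C_0\epsilon.
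$$

In both versions, a diagonal choice $\epsilon_K\to0$ completes the proof. ∎

## References

Amorino, C., & Gloter, A. (2025). Factorization by extremal privacy mechanisms: new insights into efficiency. arXiv:2507.21769.

Barnes, L. P., Chen, W.-N., & Özgür, A. (2020). Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 1, 645–659.

Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22, 366–389.

Braunstein, S. L., & Caves, C. M. (1994). Statistical distance and the geometry of quantum states. *Phys. Rev. Lett.*, 72, 3439–3443.

Cai, T. T., Wang, Y., & Zhang, L. (2021). The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. *Ann. Statist.*, 49, 2825–2850.

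Escher, B. M., de Matos Filho, R. L., & Davidovich, L. (2011). General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology. *Nature Physics*, 7, 406–411.

Farokhi, F., & Sandberg, H. (2019). Ensuring privacy with constrained additive noise by minimizing Fisher information. *Automatica*, 99, 275–288.

Fujiwara, A., & Imai, H. (2008). A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *J. Phys. A*, 41, 255304.

Hannun, A., Guo, C., & van der Maaten, L. (2021). Measuring data leakage in machine-learning models with Fisher information. *Proc. UAI*.

Ibragimov, I. A., & Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jaffe, A. Q., Yang, C., García Trillos, N., & Sen, B. (2026). Optimal tradeoffs between variance and sensitivity, via Hellinger–Kantorovich geometry. arXiv:2610.35858.

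Kairouz, P., Oh, S., & Viswanath, P. (2016). Extremal mechanisms for local differential privacy. *J. Mach. Learn. Res.*, 17(17), 1–51.

Ke, J., Wang, J., & Zhang, J.-F. (2025). Privacy-preserving Cramér-Rao lower bound. arXiv:2511.05327.

Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22, 77–108.

Klartag, B., & Putterman, E. (2023). Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 32.

Nissim, K., Raskhodnikova, S., & Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *Proc. STOC*, 75–84.

Personick, S. D. (1971). Application of quantum estimation theory to analog communication over quantum channels. *IEEE Trans. Inf. Theory*, 17, 240–246.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8, 171–176.

Steinberger, L. (2024). Efficiency in local differential privacy. *Ann. Statist.*, 52, 2139–2166.

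Yu, S. (2013). Quantum Fisher information as the convex roof of variance. arXiv:1302.5311.

Zamir, R. (1998). A proof of the Fisher information inequality via a data processing argument. *IEEE Trans. Inf. Theory*, 44, 1246–1250.
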